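# Graph Estimation for Noisy Matrix-variate Gaussian Data: The Price of an Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Liu showed that the column graph of a $p\times q$ Gaussian matrix with covariance $\Sigma\otimes\Psi$ can be estimated from $n$ copies, with false discovery rate (FDR) control, down to partial correlations of order $\sqrt{\log q/(np)}$. They studied the perturbed covariance $\Sigma\otimes\Psi+\nu I$ by simulation. We determine how far their guarantee extends when the noise level $\nu\le\bar\nu\le1$ is unknown. Suppose that their variance correction factor satisfies $A_p\ge1+a$ and that each row is correlated with at most $d$ others. Assume $n\ge4$, bounded eigenvalues, a sparse column graph, $a$ below a small constant, and mild growth conditions. Then the smallest detectable partial correlation has order

$$\sqrt{\frac{\log q}{np}}+\min\Big\{\bar\nu,\ \frac1{\sqrt{npa}}+\frac{e^{-\kappa nqa/d}}{na\sqrt q}\Big\},$$

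with different constants $\kappa$ in the upper and lower bounds. Row dependence, a cost in the noiseless analysis, is thus what makes the noise removable. A polynomial-time procedure attains the upper bound without knowing $a$ or $d$. The lower bound holds even if power is required only on noiseless data.

## 1. Introduction

Matrix-valued measurements, such as gene expression across tissues or electrode signals across time, are correlated along both rows and columns. The matrix-variate Gaussian graphical model gives a $p\times q$ observation the covariance $\Sigma\otimes\Psi$. The supports of $\Omega=\Sigma^{-1}$ and $\Gamma=\Psi^{-1}$ are its row and column graphs. Chen and Liu (2019) estimate the column graph by treating the $np$ rows of $n$ observations as correlated samples. Even for fixed $n$, they control the FDR and detect partial correlations of order $\sqrt{A_p\log q/(np)}$. The variance inflation factor $A_p$ and its column counterpart are

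$$A_p=\frac{p\|\Sigma\|_F^2}{(\operatorname{tr}\Sigma)^2}\ge1,\qquad B_q=\frac{q\|\Psi\|_F^2}{(\operatorname{tr}\Psi)^2}\ge1 .$$

Measurements also carry noise. We observe independent copies $X^{(1)},\dots,X^{(n)}$ of $X$, where

$$\operatorname{vec}(X')\sim N\big(\operatorname{vec}(\mu'),\ \Sigma\otimes\Psi+\nu I\big),\qquad \operatorname{tr}\Sigma=p, \tag{1.1}$$

and all parameters are unknown. Chen and Liu simulate from this model and find that their ROC curves change little for small $\nu$. They leave covariances close to a Kronecker product as an open direction.

The difficulty is that the pooled covariance of the rows now estimates $\Psi+\nu I$, whose inverse is $\Gamma-\nu\Gamma^2+O(\nu^2)$. Noise therefore joins columns that have a common neighbor. If $\Sigma=I$, no method can tell such an edge from a real one. Otherwise the signal and the noise have different row covariances, and the data carry some information about $\nu$. The question is how much.

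Later work on matrix and tensor graphs, including Xia and Li (2017), Lyu et al. (2020), Liu et al. (2024) and Kim and Park (2026), keeps an exact Kronecker structure. Stegle et al. (2011) and Dahl et al. (2013) give fitting algorithms for (1.1) and an extension of it. Standard theory for noisy data takes the noise covariance to be known or separately estimable (Loh and Wainwright, 2012). For Kronecker sums, Rudelson and Zhou (2017) take the trace of one factor to be known. To our knowledge, the limits of edge detection in (1.1) have not been determined.

Our main result is the threshold displayed in the abstract. Under its conditions, and with $\bar\nu=1$, it has the following consequences.

1. **Row dependence is necessary.** The noiseless rate can be kept over all sparse column graphs only if $a\gtrsim1/\log q$.
2. **Additional rows can stop helping.** If $\Sigma$ is unstructured, the noise term has order $\min\{npa,\ n^2qa^2\}^{-1/2}$, capped at one. It does not improve once $p$ exceeds $nqa$.
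3. **The two graph problems become coupled.** Let the row graph have bounded degree, and let $p$ be at most polynomial in $q$. When $a$ is below a small multiple of $\log p/(nq)$, column edges of small constant strength cannot be detected. Above a large multiple, the noise term is at most of order $(npa)^{-1/2}$. The change occurs at the scale where row edges themselves become detectable.

We also show that dependence among the columns helps. If $B_q\ge1+b$, where $b$ is not too small, the two terms involving $a$ are divided by $\sqrt{qb}$.

The lower bound must compare two mixtures over $\Sigma$, each of which may be easy to distinguish from white noise. We arrange the two hypotheses so that they differ only in how much Ornstein–Uhlenbeck smoothing some of the columns receive. A dimension-free inequality then bounds their distance by the divergence of a single mixture from white noise. This reduction applies to any prior on $\Sigma$ with spectrum near one.

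Several ingredients come from earlier work. The smoothing inequality uses the rotation argument of Maurey and Pisier (Pisier, 1986) and is related to the transport estimates of Otto and Villani (2000). The one-row second moment calculation follows Cai and Zhou (2012). Our estimator of $\nu$ rests on a tetrad identity of the kind used in factor analysis, with a Fieller-type error bound. The initial estimator modifies CLIME (Cai, Liu and Luo, 2011), and the bias correction is that of Janková and van de Geer (2015).

## 2. Notation and organization of the paper

We write $|\cdot|_1,|\cdot|_2$ for vector norms, $|\cdot|_\infty$ for the largest absolute entry, and $\|\cdot\|_2,\|\cdot\|_F$ for the spectral and Frobenius norms. Put $\langle A,B\rangle=\operatorname{tr}(A'B)$. For a symmetric $h\times h$ matrix $A$:

- $A^\circ=A-h^{-1}\operatorname{tr}(A)I$ is its traceless part;
- $\deg(A)$ is the largest number of nonzero off-diagonal entries in a row;
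- $T_\tau(A)$ sets to zero the entries smaller than $\tau$ in absolute value;
- $\mathcal U(A)=A^\circ/\|A\|_F$, with $\mathcal U(0)=0$.

Thus $\|\mathcal U(A)\|_F\le1$ and $\langle\mathcal U(A),B\rangle=\langle A,B^\circ\rangle/\|A\|_F$. With $\bar\psi=\operatorname{tr}(\Psi)/q$,

$$\|\Sigma^\circ\|_F^2=p(A_p-1),\qquad\|\Psi^\circ\|_F^2=q\bar\psi^2(B_q-1).$$

Let $\gamma_i$ be the $i$th column of $\Gamma$, and let $\rho_{ij}=-\gamma_{ij}/\sqrt{\gamma_{ii}\gamma_{jj}}$. The standard Gaussian law in any dimension is $\mathcal G$. Total variation distance and Kullback–Leibler divergence are TV and KL.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and an eigenvalue bound $c_0\ge3$. Unless stated otherwise, constants $c,C$ depend only on these three numbers and may change between lines. All results hold for sufficiently large $p$ and $q$. The sample size $n$ may be fixed or growing.

Section 3 describes the procedure, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the supplementary material.

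## 3. Methodology

Let $n\ge4$. An orthogonal transformation across the observations removes $\mu$ and leaves $n-1$ independent centered matrices with the covariance in (1.1). Form three disjoint groups of $m=\lfloor(n-1)/3\rfloor\ge n/6$ of them. For symmetric $U,V$, let $Q_l(U,V)$ be the average of $\operatorname{tr}(UYVY')$ over the matrices $Y$ in group $l$. Then

$$\mathbb E\,Q_l(U,V)=\langle U,\Sigma\rangle\langle V,\Psi\rangle+\nu\operatorname{tr}(U)\operatorname{tr}(V). \tag{3.1}$$

A traceless weight removes the noise term, so we look for traceless weights aligned with $\Sigma$ and $\Psi$. The tuning constants $K_1,K_2,K_3$ below are chosen sufficiently large, in that order, depending only on $c_0,\alpha,\beta$.

### 3.1 Estimator of the noise level

From group 1, compute $S=(mp)^{-1}\sum Y'Y$ and $R=(mq)^{-1}\sum YY'$. Set

$$\lambda=K_1\sqrt{\frac{\log q}{np}},\qquad H=T_{4\lambda}(S^\circ),\qquad V=\mathcal U(H),\qquad\hat\eta=\min\{1,\|H\|_F\}.$$

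The candidate row weights are $W_j=\mathcal U\big(T_{\sqrt{j/(nq)}}(R^\circ)\big)$ for $j=0,\dots,nq$. Let $W$ be a candidate that maximizes

$$\sqrt{nq}\,Q_2(W_j,I/q)-K_1\log(j+2).$$

From group 3, compute

$$Q_{00}=Q_3(I/p,I/q),\quad Q_{10}=Q_3(W,I/q),\quad Q_{01}=Q_3(I/p,V),\quad Q_{11}=Q_3(W,V).$$

By (3.1), the $2\times2$ table of their conditional means has rank one once $\nu$ is subtracted from the first entry. We therefore let $\hat\nu$ be the projection of $Q_{00}-Q_{10}Q_{01}/Q_{11}$ onto $[0,\bar\nu]$. Its error bound is

$$\hat\delta=\min\big\{\bar\nu,\ K_2/(\sqrt n\,|Q_{11}|)\big\}.$$

If $Q_{11}=0$, take $\hat\nu=0$ and $\hat\delta=\bar\nu$.

### 3.2 Initial estimators and test statistics

Put $\hat\Psi=S-\hat\nu I$. Let $g_i$ minimize $|g|_1$ over the pairs $(g,z)$ satisfying

$$|g|_2\le c_0,\qquad|z|_2\le c_0\hat\delta,\qquad|\hat\Psi g-e_i-z|_\infty\le\lambda, \tag{3.2}$$

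with $g_i=0$ if there is no such pair. The slack $z$ absorbs the error in $\hat\nu$. Define

$$\tilde\gamma_{ij}=e_j'g_i+e_i'g_j-g_i'\hat\Psi g_j .$$

### 3.3 FDR control procedure

The estimated edge set $\hat E$ contains the pair $i<j$ if

$$|\tilde\gamma_{ij}|>K_3(\lambda+\hat\delta^2+\hat\delta\hat\eta)\qquad\text{or}\qquad|S_{ij}|>K_3(\lambda+\hat\eta^2). \tag{3.3}$$

The second rule handles $\Psi$ close to a multiple of the identity. There $\nu$ is hard to estimate, but marginal and partial correlations nearly agree. The whole procedure requires only thresholding and $q$ convex programs.

## 4. Theoretical results

We use two conditions on the parameters.

**(C1).** The eigenvalues of $\Sigma$ and $\Psi$ lie in $[1/c_0,c_0]$, $\deg(\Gamma)\le s$ with $s\ge1$, and $0\le\nu\le\bar\nu$ for a known $\bar\nu\le1$.

**(C2).** $\deg(\Sigma)\le d$, $A_p\ge1+a$ and $B_q\ge1+b$, where $1\le d\le p-1$ and $a,b\in[0,1]$.

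Taking $d=p-1$ leaves $\Sigma$ unstructured, and taking $b=0$ places no further restriction on $\Psi$. The quantities $s,d,a,b,\bar\nu$ may vary with the dimensions, subject to the following.

**(C3).** $p,q\to\infty$, $s^2\log q=o(np)$ and $(\log p)^2=o(nq)$.

**(C4).** Either $b\le1/q$, or $s\log q/(np)=o(b)$.

Condition (C3) is weaker than the sparsity and growth conditions of Chen and Liu. Condition (C4) is needed only for the upper bound, and it holds when $b=0$.

Say that a procedure *attains* $\rho$ on a parameter class if, at every parameter in the class,

$$\mathrm{FDR}\le\alpha\qquad\text{and}\qquad\mathbb P\big(\hat E\text{ contains every pair with }|\rho_{ij}|\ge\rho\big)\ge1-\beta .$$

Let $\rho^*$ be the infimum of the attainable values on the class (C1)–(C2). For $\kappa>0$, define

$$x=nqa,\qquad L_\kappa=\min\{px,\ x^2e^{\kappa x/d}\},\qquad N_\kappa=\max\{b,1/q\}\,L_\kappa,$$

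$$r_\kappa=\sqrt{\frac{\log q}{np}}+\min\{\bar\nu,\ N_\kappa^{-1/2}\}.$$

For $b=0$ this is the rate in the abstract, after renaming $\kappa$.

### 4.1 Properties of the proposed statistics

Put $\varepsilon=\min(\alpha,\beta)/4$ and $w=\langle W,\Sigma\rangle$. The first proposition needs no sparsity of $\Sigma$ or $\Omega$.

**Proposition 1.** *Assume $n\ge4$, (C1) and (C3). With probability at least $1-2\varepsilon$, all of the following hold.*

1. *$|\hat\nu-\nu|\le\hat\delta$, and $\hat E$ contains no false edge.*
2. *$\hat E$ contains every pair with $|\rho_{ij}|\ge C(\lambda+\hat\delta\hat\eta)$.*
3. *$\hat\delta\hat\eta\,\sqrt n\,|w|\max\{1,\|H\|_F\}\le C$ and $\|H\|_F\ge c\sqrt{q(B_q-1)}-C\lambda\sqrt{qs}$.*

The second measures how well the row weight aligns with $\Sigma$.

**Proposition 2.** *Assume $n\ge4$, (C1), (C3) and $A_p\ge1+a$ with $a\le1$. There is a constant $\kappa_1>0$ such that each of the following holds with probability at least $1-2\varepsilon$.*

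1. *If $\deg(\Sigma)\le d$ and $L_{\kappa_1}\ge C$, then $nqw^2\ge cL_{\kappa_1}$.*
2. *If $\deg(\Omega)\le d$ and $x\ge Cd\log p$, then $nqw^2\ge c\,px$.*

### 4.2 Guarantees on FDR control and power

**Theorem 1.** *Assume $n\ge4$ and (C3). Under (C1), procedure (3.3) makes a false discovery with probability at most $\alpha$, so its FDR is at most $\alpha$. If (C4) holds, it attains $Cr_{\kappa_1}$ on the class (C1)–(C2).*

The procedure does not use $a,b,d$ or $s$.

### 4.3 Lower bound

Let $k\ge2$ be the smallest integer with $\frac{k+1}{k-1}\alpha+\beta<1$. For $\alpha=\beta=0.1$, it is $k=2$.

**Theorem 2.** *There are constants $c_1,\kappa_2>0$ such that, if $n\ge1$, $s\ge k$, $a,b\le c_1$ and (C3) holds, then*

$$\rho^*\ge c\,r_{\kappa_2}.$$

*This remains true if $\mu$ is known and the power requirement is imposed only when $\nu=0$.*

Theorems 1 and 2 match up to a constant factor when $x/d$ is bounded or exceeds $C\log(ep/d)$. In particular, they always match for unstructured $\Sigma$. In the remaining window they match after $a$ is multiplied by a constant.

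The proof uses the following example. Let $\Gamma_0$ have unit diagonal. Let its graph consist of $J$ disjoint stars with $k$ leaves each, and let every edge entry equal $1/(2\sqrt k)$. Its eigenvalues are $1/2$ and $3/2$, each $J$ times, and otherwise $1$. Let $\Theta$ be a random symmetric traceless $p\times p$ matrix with $\|\Theta\|_2\le1/2$. For $0<\delta\le1/2$ and $\mu=0$, consider

$$\begin{aligned}\mathcal H_0:&\quad\Sigma=I+\tfrac{1+\delta}2\Theta,&&\Psi=\Gamma_0^{-1},&&\nu=\delta;\\ \mathcal H_1:&\quad\Sigma=I+\tfrac12\Theta,&&\Psi=\Gamma_0^{-1}+\delta I,&&\nu=0.\end{aligned} \tag{4.1}$$

The noisy stars of $\mathcal H_0$ become noiseless cliques under $\mathcal H_1$. Let $P_0,P_1$ be the laws of the data, averaged over $\Theta$. Let $\mathcal D(M)=\mathrm{KL}(P^{(M)}\|\mathcal G)$, where $P^{(M)}$ is the joint law of $M$ vectors that are independent $N(0,I+\Theta)$ given $\Theta$.

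**Proposition 3.** *For every such $\Theta$,*

$$\mathrm{TV}(P_0,P_1)\le C\delta\sqrt{\frac Jq\,\mathcal D(2nq)} .$$

Thus the information about the noise level is at most a fraction of order $J/q$ of the evidence against independent rows. It remains to make that evidence small.

**Proposition 4.** *Assume (C3) and $a\le c_1$. There is a random $\Theta$ with zero diagonal, $\deg(\Theta)\le d$ and $\|\Theta\|_2\le1/2$, such that*

$$\mathbb P(\|\Theta\|_F^2\ge4pa)\to1\qquad\text{and}\qquad\mathcal D(2nq)\le CL_{\kappa_2}.$$

### 4.4 Sparse row graphs

**Theorem 3.** *In (C2), take $b=0$ and replace $\deg(\Sigma)\le d$ by $\deg(\Omega)\le d$, with $d$ fixed. Assume $n\ge4$, $s\ge k$, $a\le c_1$, (C3), and $p\le q^r$ for a fixed $r$. With constants that may also depend on $d$ and $r$,*

$$\rho^*\asymp\sqrt{\frac{\log q}{np}}+\begin{cases}\bar\nu,&a\le c\log p/(nq),\\[2pt] \min\{\bar\nu,(npa)^{-1/2}\},&a\ge C\log p/(nq).\end{cases}$$

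For example, let $p=q^2$ and $\bar\nu=1$. Multiplying $a$ by a constant then lowers the threshold from order one to order $(q\log q)^{-1/2}$. The critical $a$ corresponds to order $p$ row edges of strength $\sqrt{\log p/(nq)}$, which is the scale of Chen and Liu's power analysis.

## 5. Discussion and future work

Protection against an unknown noise level has a cost even when no noise is present. The theorems express this cost through $A_p$, $B_q$ and the sparsity of the row dependence.

Our procedure is conservative, and we have not studied it numerically. The lower bound uses strong and weak edges together, so it does not address classes in which all edges have the same strength. We leave open the upper bound for $n=2,3$, the values of $b$ excluded by (C4), and the exact constant in the exponent.

# Supplementary Material

## S1. Technical lemmas

**Lemma 1.** *Assume (C1). Let $U,V$ be fixed symmetric matrices with Frobenius norm at most one, and put $\tilde Q=Q_l-\mathbb EQ_l$. Then $\operatorname{Var}Q_l(U,V)\le C/n$, and for $y>0$,*

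$$\mathbb P(|\tilde Q(U,I/q)|>y)\le2e^{-cnq\min(y^2,y)},\qquad\mathbb P(|\tilde Q(I/p,V)|>y)\le2e^{-cnp\min(y^2,y)} .$$

*Proof.* For any symmetric $U,V$, we can write $Q_l(U,V)=z'Bz$ with $z\sim\mathcal G$, where

$$\|B\|_F\le C\|U\|_F\|V\|_F/\sqrt m,\qquad\|B\|_2\le C\|U\|_2\|V\|_2/m .$$

The variance is $2\|B\|_F^2$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds $\mathbb P(|z'Bz-\operatorname{tr}B|>y)$ by $2\exp(-c\min\{y^2/\|B\|_F^2,\ y/\|B\|_2\})$. ∎

**Lemma 2.** *Let $\Phi$ be a symmetric $h\times h$ matrix with eigenvalues in $[1/c_0,c_0]$ and $\deg(\Phi^{-1})\le s$. Let $D$ be a positive multiple of $\Phi^\circ$. If $|\hat D-D|_\infty\le\tau/2$ and $H=T_\tau(\hat D)$, then*

$$|H-D|_\infty\le\tfrac32\tau,\qquad\langle H,D\rangle\ge\tfrac12\|H\|_F^2,\qquad\|H\|_F\ge c_0^{-2}\|D\|_F-\tfrac32\tau\sqrt{h(s+1)} .$$

*Proof.* A discarded entry has $|D_{ij}|\le3\tau/2$. A retained entry has $|H_{ij}-D_{ij}|\le\tau/2\le|H_{ij}|/2$. These give the first two claims.

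The matrix $U=\Phi^{-1}\Phi^\circ=I-h^{-1}\operatorname{tr}(\Phi)\Phi^{-1}$ has at most $h(s+1)$ nonzero entries. It satisfies $\langle U,\Phi^\circ\rangle\ge c_0^{-1}\|\Phi^\circ\|_F^2$ and $\|U\|_F\le c_0\|\Phi^\circ\|_F$. Hence the restriction of $D$ to the support of $U$ has norm at least $c_0^{-2}\|D\|_F$. The first claim now gives the third. ∎

The next lemma is the smoothing inequality. For a law $P$ on $\mathbb R^h$ and $\theta\in[0,1]^h$, let $P^\theta$ be the law of $(\sqrt{\theta_i}X_i+\sqrt{1-\theta_i}G_i)_{i\le h}$, where $X\sim P$ and $G\sim\mathcal G$ are independent.

**Lemma 3.** *There is an absolute constant $C$ such that, for all $\theta,\bar\theta\in[1/4,3/4]^h$,*

$$\mathrm{TV}(P^\theta,P^{\bar\theta})\le C|\theta-\bar\theta|_\infty\sqrt{\mathrm{KL}(P\|\mathcal G)} .$$

*Proof.* We may assume that the divergence is finite, so that $P$ has second moments. Fix a Borel set $A$ and put $f(u)=\mathbb P(\sqrt{7/8}\,u+\sqrt{1/8}\,G\in A)$. Differentiating the Gaussian density gives $|\nabla f|_2\le\sqrt7$.

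Write $\theta_i=\frac78\cos^2\phi_i(0)$ and $\bar\theta_i=\frac78\cos^2\phi_i(1)$ with angles in $(0,\pi/2)$. The squared cosines lie in $[2/7,6/7]$, so

$$\Delta:=|\phi(1)-\phi(0)|_\infty\le C|\theta-\bar\theta|_\infty .$$

Interpolate the angles linearly in $t\in[0,1]$, and set

$$U_i=X_i\cos\phi_i(t)+G_i\sin\phi_i(t),\qquad\tilde U_i=-X_i\sin\phi_i(t)+G_i\cos\phi_i(t).$$

Differentiating $\mathbb E_Pf(U)$ in $t$ gives

$$P^{\bar\theta}(A)-P^\theta(A)=\int_0^1\mathbb E_P\zeta_t\,dt,\qquad\zeta_t=\sum_i\{\phi_i(1)-\phi_i(0)\}\,\partial_if(U)\,\tilde U_i .$$

When $X\sim\mathcal G$, the vectors $U$ and $\tilde U$ are independent and standard. Hence $\log\mathbb E_{\mathcal G}e^{y\zeta_t}\le7y^2\Delta^2/2$ for all real $y$. The entropy inequality gives

$$y\,\mathbb E_P\zeta_t\le\mathrm{KL}(P\|\mathcal G)+7y^2\Delta^2/2 .$$

Optimizing over $y$ yields $|\mathbb E_P\zeta_t|\le\Delta\sqrt{14\,\mathrm{KL}(P\|\mathcal G)}$. ∎

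The last lemma controls a bilinear form in sparse random vectors using only the spectral norm of its matrix.

**Lemma 4.** *Let $0<\pi_0\le1$ and $\varphi(y)=\log\{1+\pi_0(\cosh y-1)\}$. Let $\xi,\tilde\xi\in\mathbb R^h$ be independent and identically distributed, with $|\xi|_2^2\le\pi_0h$ and*

$$\log\mathbb Ee^{y'\xi}\le\sum_j\varphi(y_j)\quad\text{for all }y\in\mathbb R^h.$$

*Then for every symmetric $G$ with $\|G\|_2\le1$ and every $t>0$,*

$$\log\mathbb E\exp(t\,\xi'G\tilde\xi)\le Ch\pi_0^2t^2e^{4t}.$$

*Proof.* Put $\ell=\log(e/\pi_0)\ge1$. If $t\ge\ell$, then $t|\xi'G\tilde\xi|\le t\pi_0h\le h\pi_0^2t^2e^t$ and we are done. Assume $t<\ell$.

The function $\varphi$ is even and 1-Lipschitz, and $\varphi(y)\le\pi_0y^2e^{|y|}/2$. Use this last bound for $|y|\le\ell/2$, and use $\varphi(y)\le|y|$ otherwise. This gives

$$\varphi(y)\le2y^2/\ell. \tag{S.1}$$

With $T=4\max(1,1/t)$, the same properties give

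$$\varphi(ty)\le\pi_0t^2y^2e^{tT}+t(|y|-T)_+ .$$

Now let $y=G\xi$, so that $|y|_2^2\le\pi_0h$. Integrating over $\tilde\xi$,

$$\mathbb Ee^{t\xi'G\tilde\xi}\le\exp(h\pi_0^2t^2e^{4t+4})\ \mathbb E\exp\Big\{t\sum_j(|y_j|-T)_+\Big\}.$$

The sum equals the maximum of $z'y-T|z|_2^2$ over $z\in\{0,\pm1\}^h$. Put $\Lambda=\ell T/4\ge t$. By (S.1), the last expectation is at most

$$\sum_z\mathbb Ee^{\Lambda(Gz)'\xi-\Lambda T|z|_2^2}\le\sum_ze^{(2\Lambda^2/\ell-\Lambda T)|z|_2^2}=(1+2e^{-2\ell u})^h,$$

where $u=\max(1,t^{-2})$. Since $\ell u\ge\ell+u-1$, we have $e^{-2\ell u}\le\pi_0^2e^{-2u}\le\pi_0^2t^2$. ∎

## S2. Proofs of Propositions 1 and 2 on the proposed statistics

**Proof of Proposition 1.** Put $Z=S-\Psi-\nu I$. By Lemma 1 and a union bound, with probability at least $1-\varepsilon$,

$$\max\{|Z|_\infty,\ |Z\Gamma|_\infty,\ |\Gamma Z\Gamma|_\infty\}\le\lambda. \tag{S.2}$$

We work on this event. By (C3), $s\lambda\to0$.

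*The column weight.* Since $|S^\circ-\Psi^\circ|_\infty\le2\lambda$, Lemma 2 gives the stated lower bound on $\|H\|_F$. It also gives $|H-\Psi^\circ|_\infty\le6\lambda$ and

$$v:=\langle V,\Psi\rangle\ge\|H\|_F/2 .$$

Let $\mathcal N$ be the set of neighbors of column $i$. The identity $\Psi\gamma_i=e_i$ implies $\Gamma_{\mathcal N,i}=-\gamma_{ii}\Psi_{\mathcal N,\mathcal N}^{-1}\Psi_{\mathcal N,i}$. This vector has norm at most $c_0^2(\|H\|_F+6\lambda\sqrt s)$, and also at most $c_0$. Therefore

$$\eta:=\max_i|\gamma_i-\gamma_{ii}e_i|_2\le C(\hat\eta+\sqrt\lambda). \tag{S.3}$$

*The noise level.* Given groups 1 and 2, the means of $Q_{00},Q_{10},Q_{01},Q_{11}$ are $\bar\psi+\nu$, $w\bar\psi$, $v$ and $wv$. Denote the deviations from these means by $f_{00},f_{10},f_{01},f_{11}$. By Lemma 1 and Chebyshev's inequality, with probability at least $1-\varepsilon$,

$$\max\{\sqrt{pq}\,|f_{00}|,\ \sqrt q\,|f_{10}|,\ \sqrt p\,|f_{01}|,\ |f_{11}|\}\le C_1/\sqrt n .$$

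We have

$$(Q_{00}-\nu)Q_{11}-Q_{10}Q_{01}=\bar\psi f_{11}+wvf_{00}+f_{00}f_{11}-w\bar\psi f_{01}-vf_{10}-f_{10}f_{01}.$$

Since $|w|\le c_0\sqrt p$ and $|v|\le c_0\sqrt q$, the right side is at most $K_2/\sqrt n$ in absolute value. Dividing by $|Q_{11}|$ and projecting onto $[0,\bar\nu]$ gives $|\hat\nu-\nu|\le\hat\delta$.

If $\sqrt n|wv|\ge2C_1$, then $|Q_{11}|\ge|wv|/2$. Otherwise we use $\hat\delta\le1$. In both cases $\hat\delta\sqrt n|wv|\le C$. As $\hat\eta\max\{1,\|H\|_F\}=\|H\|_F\le2v$, part 3 follows.

*The initial estimators.* Put $\delta=\nu-\hat\nu$, so that $\hat\Psi=\Psi+\delta I+Z$. The pair $(\gamma_i,\delta\gamma_i)$ satisfies (3.2). Hence $|g_i|_1\le|\gamma_i|_1$, and $\Delta_i=g_i-\gamma_i$ obeys $|\Delta_i|_1\le2\sqrt{s+1}\,|\Delta_i|_2$. If $z_i$ is the slack belonging to $g_i$, then

$$(\Psi+Z)\Delta_i=(\hat\Psi g_i-e_i-z_i)-Z\gamma_i+z_i-\delta g_i .$$

Taking the inner product with $\Delta_i$ gives

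$$\{c_0^{-1}-4(s+1)\lambda\}|\Delta_i|_2^2\le2\lambda|\Delta_i|_1+2c_0\hat\delta|\Delta_i|_2 .$$

Thus $\Delta:=\max_i|\Delta_i|_2\le C(\sqrt s\,\lambda+\hat\delta)\le C(\sqrt\lambda+\hat\delta)$.

*The first statistic.* Direct expansion shows that

$$\tilde\gamma_{ij}-\gamma_{ij}=-\Delta_i'\Psi\Delta_j-\delta g_i'g_j-g_i'Zg_j .$$

For $i\ne j$ we have $|\gamma_i'\gamma_j|\le2c_0\eta$, so $|g_i'g_j|\le2c_0(\eta+\Delta)$. By (S.2),

$$|g_i'Zg_j|\le\lambda(1+|\Delta_i|_1)(1+|\Delta_j|_1)\le C(\lambda+\Delta^2).$$

Together with (S.3), these bounds give

$$|\tilde\gamma_{ij}-\gamma_{ij}|\le C(\lambda+\hat\delta^2+\hat\delta\hat\eta). \tag{S.4}$$

*The second statistic.* Let $\chi_{ij}=\psi_{ii}\psi_{jj}-\psi_{ij}^2\in[c_0^{-2},c_0^2]$, and let $\mathcal O$ be the complement of $\{i,j\}$. The Schur complement formula gives

$$-\psi_{ij}/\chi_{ij}=\gamma_{ij}-\Gamma_{i,\mathcal O}\Gamma_{\mathcal O,\mathcal O}^{-1}\Gamma_{\mathcal O,j}.$$

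The last term has absolute value at most $c_0\eta^2$, so

$$|S_{ij}+\chi_{ij}\gamma_{ij}|\le C(\lambda+\hat\eta^2). \tag{S.5}$$

For large $K_3$, (S.4) and (S.5) exclude false discoveries. They also show that a pair is selected whenever

$$|\gamma_{ij}|\ge C\big(\lambda+\min\{\hat\delta^2+\hat\delta\hat\eta,\ \hat\eta^2\}\big).$$

The minimum is at most $2\hat\delta\hat\eta$, and $|\gamma_{ij}|\ge|\rho_{ij}|/c_0$. This proves parts 1 and 2. ∎

**Proof of Proposition 2.** Put

$$D=\sqrt{nq}\,\bar\psi\Sigma^\circ,\qquad Z=\sqrt{nq}\,R^\circ-D,\qquad F=\|D\|_F\ge\sqrt{px}/c_0 .$$

Let $H_j=T_{\sqrt j}(D+Z)$, and let

$$t_j=\sqrt{nq}\,\bar\psi\langle W_j,\Sigma\rangle=\langle H_j,D\rangle/\|H_j\|_F ,$$

with $t_j=0$ if $H_j=0$. Given group 1, Lemma 1 shows that $\sqrt{nq}\,Q_2(W_j,I/q)$ differs from $t_j$ by more than $K_1\log(j+2)$ with probability at most $2(j+2)^{-cK_1}$. Summing over $j$, with probability at least $1-\varepsilon$,

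$$\sqrt{nq}\,\bar\psi w\ge\max_j\{t_j-2K_1\log(j+2)\}. \tag{S.6}$$

Lemma 1 also gives $\mathbb E\langle Z,D\rangle^2\le CF^2$. With Cauchy–Schwarz it gives, for each entry $Z_e$,

$$\mathbb E\,Z_e^2\,1\{Z_e^2\ge j\}\le Ce^{-cj},\qquad0\le j\le nq. \tag{S.7}$$

*Part 1.* We exhibit a deterministic $j$ such that, with probability at least $1-\varepsilon$,

$$\langle H_j,D\rangle\ge F^2/2,\qquad\|H_j\|_F\le\tfrac32F+Cpe^{-cj}. \tag{S.8}$$

Let $t_*$ be a large constant. If $x/d\le t_*$, take $j=0$. Markov's inequality gives $|\langle Z,D\rangle|\le CF$ and $\|Z\|_F\le Cp$. Since $F^2\ge L_{\kappa_1}/c_0^2$ is large, (S.8) follows.

If $x/d>t_*$, take $j=\lfloor x/(32c_0^2d)\rfloor\le nq$. The support $\mathcal S$ of $D$ has at most $2pd$ entries, so $j|\mathcal S|\le F^2/16$. By (S.7) and Markov's inequality,

$$\|Z_{\mathcal S}\|_F^2\le Cpd\le F^2/16,\qquad\|(H_j)_{\mathcal S^c}\|_F\le Cpe^{-cj}.$$

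Hence $\|(H_j-D)_{\mathcal S}\|_F\le\sqrt{j|\mathcal S|}+\|Z_{\mathcal S}\|_F\le F/2$, and (S.8) follows again.

In either case, for a small enough $\kappa_1$,

$$t_j\ge c\min\{F,\ F^2e^{cj}/p\}\ge c\sqrt{L_{\kappa_1}} .$$

If $j\ge1$, then $j\le x\le L_{\kappa_1}$. So the penalty in (S.6) is at most $t_j/2$ once $L_{\kappa_1}$ exceeds a constant.

*Part 2.* Take $j=\lceil C_2\log p\rceil$ with $C_2$ large. The hypothesis ensures $j\le x\le nq$, and Lemma 1 gives $|Z|_\infty\le\sqrt j/2$ with probability tending to one. By Lemma 2,

$$t_j\ge\tfrac12\big(c_0^{-2}F-\tfrac32\sqrt{2pdj}\big)\ge c\sqrt{px}.$$

The penalty in (S.6) is again negligible. ∎

## S3. Proofs of Propositions 3 and 4 on the two hypotheses

**Proof of Proposition 3.** Multiply each observation on the right by an orthogonal eigenvector matrix of $\Gamma_0$. Divide the column belonging to the eigenvalue $\gamma$ by $(\gamma^{-1}+\delta)^{1/2}$. This transformation is invertible and is the same under both hypotheses.

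Given $\Theta$, we obtain $M=nq$ independent columns with covariances $I+\theta\Theta$, where

$$\theta=\frac{1+\delta}{2(1+\delta\gamma)}\ \text{ under }\mathcal H_0,\qquad\theta=\frac12\ \text{ under }\mathcal H_1 .$$

These values agree when $\gamma=1$. For the other $2Jn$ columns they lie in $[1/4,3/4]$ and differ by at most $\delta/4$. Place these columns last.

Let $z_1,z_2,\dots$ be independent $N(0,I+\Theta)$ given $\Theta$. Under either hypothesis, the $i$th column can be generated as $\sqrt\theta z_i+\sqrt{1-\theta}G_i$ with independent standard $G_i$. Condition on $z_1,\dots,z_{M-2Jn}$ and apply Lemma 3 to the conditional law of the last $2Jn$ vectors. Jensen's inequality and the chain rule give

$$\mathrm{TV}(P_0,P_1)\le C\delta\sqrt{\mathcal D(M)-\mathcal D(M-2Jn)} .$$

The increment $h_i=\mathcal D(i)-\mathcal D(i-1)$ is the expected divergence from $\mathcal G$ of the law of $z_i$ given $z_1,\dots,z_{i-1}$. By convexity, dropping $z_1$ from the conditioning cannot increase it. By exchangeability, what remains is $h_{i-1}$. The increments are therefore nonnegative and nondecreasing, and

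$$\mathcal D(M)-\mathcal D(M-2Jn)\le2Jn\,h_M\le\frac{2Jn}M\,\mathcal D(2M).\qquad∎$$

**Proof of Proposition 4.** If $a=0$, take $\Theta=0$. Assume $a>0$.

*Construction.* Let $d_0=1$ if $x\ge d\log p$, and let $d_0=\min\{d,\lfloor p/4\rfloor\}$ otherwise. Put

$$h=\lfloor p/(2d_0)\rfloor\ge2,\qquad p_1=hd_0\in[p/4,p/2],\qquad p_2=\lfloor p_1/2\rfloor\ge p/9 .$$

Call the first $p_1$ rows parents, and divide them into $d_0$ blocks of size $h$. Call the next $p_2$ rows children.

The children choose parents in turn. In each block, a child chooses uniformly among the parents that have so far been chosen fewer than $d_0$ times. Since $p_2\le hd_0/2$, at least half of every block is always available. Attach independent random signs to the choices of child $l$. This gives $\xi_l\in\{0,\pm1\}^{p_1}$ with $|\xi_l|_2^2=d_0$.

Put $\tau^2=18a/d_0$, and take $c_1\le1/144$ so that $\tau^2d_0\le1/8$. Define

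$$u_l=\tau\xi_l\,1\Big\{\Big\|\tau^2\sum_{j<l}\xi_j\xi_j'\Big\|_2\le\frac18\Big\}.$$

Let $\Theta$ have the entries $u_l$ between child $l$ and the parents, and zeros elsewhere. Then $\deg(\Theta)\le d_0$ and $\|\Theta\|_2^2=\|\sum_lu_lu_l'\|_2\le1/4$. If no indicator vanishes, then $\|\Theta\|_F^2=36p_2a\ge4pa$.

*The indicators.* If $d_0=1$, the $\xi_l$ have disjoint supports and no indicator vanishes. Otherwise $x<d\log p$ and $d_0\ge d/5$, so

$$\tau^2\log p\le C(\log p)^2/(nq)\to0 .$$

Consider a symmetric $p\times p$ matrix with independent signs on a fixed pattern of degree at most $d_0$. By Bandeira and van Handel (2016, Corollary 3.12), its norm exceeds $3\sqrt{d_0}+y$ with probability at most $pe^{-cy^2}$. Apply this given the supports of the $\xi_l$, which do not depend on the signs. With probability tending to one,

$$\Big\|\tau^2\sum_l\xi_l\xi_l'\Big\|_2\le C\tau^2(d_0+\log p)\le Ca+o(1).$$

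This is below $1/8$ when $c_1$ is small, and then no indicator vanishes.

*First divergence bound.* Put $M=2nq$. By convexity,

$$\mathcal D(M)\le M\,\mathbb E\,\mathrm{KL}(N(0,I+\Theta)\|\mathcal G)\le M\,\mathbb E\|\Theta\|_F^2\le Cpx .$$

If $x\ge d\log p$ and $\kappa_2\ge1$, then $L_{\kappa_2}=px$ and the proof is complete.

*Second divergence bound.* Assume $x<d\log p$. Arrange the $M$ vectors as the columns of a matrix, and apply the chain rule to its rows. The parents and the unused rows contribute zero. By convexity, the contribution of child $l$ can only increase if we also condition on $\xi_1,\dots,\xi_{l-1}$.

Under this conditioning, the earlier rows have a fixed covariance $\Sigma_{<l}$ and are independent of $\xi_l$. The contribution is then the divergence of a mixture over $u_l$ from the law with $u_l=0$. It vanishes if the indicator in $u_l$ is zero. Otherwise we use $\mathrm{KL}\le\log(1+\chi^2)$.

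The parent block of $\Sigma_{<l}^{-1}$ is $G=(I-\sum_{j<l}u_ju_j')^{-1}$, and $\|G\|_2\le2$. Whiten the earlier rows. The covariance of one column becomes $I+B$, where $B=ye'+ey'$, $e$ is the coordinate of the child, and $y=\Sigma_{<l}^{-1/2}u_l$, with zeros appended as needed. For an independent copy $\tilde u_l$, the product of the two likelihood ratios has null expectation

$$\det(I-B\tilde B)^{-M/2}=(1-u_l'G\tilde u_l)^{-M}.$$

The variable $\zeta=u_l'G\tilde u_l$ is symmetric and satisfies $|\zeta|\le1/4$. In this range,

$$\tfrac12\{(1-\zeta)^{-M}+(1+\zeta)^{-M}\}\le e^{M\zeta^2}\cosh(2M\zeta)\le\cosh(4M\zeta).$$

The last step uses $e^{M\zeta^2}\le\cosh^M(2\zeta)\le\cosh(2M\zeta)$. So child $l$ contributes at most

$$\log\mathbb E\exp\{t\,\xi_l'(G/2)\tilde\xi_l\},\qquad t=8M\tau^2=288x/d_0 .$$

Each parent is chosen with conditional probability at most $\pi_0=2/h$. Hence, for every $y\in\mathbb R^{p_1}$,

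$$\mathbb Ee^{y'\xi_l}\le\prod_{\text{blocks}}\Big\{1+\pi_0\sum_{j\in\text{block}}(\cosh y_j-1)\Big\}\le\prod_j\{1+\pi_0(\cosh y_j-1)\}.$$

Also $|\xi_l|_2^2=d_0\le\pi_0p_1$, so Lemma 4 applies in dimension $p_1$. Summing over the children and using $p_1\pi_0=2d_0$,

$$\mathcal D(M)\le Cp_1^2\pi_0^2t^2e^{4t}\le Cx^2e^{\kappa_2x/d}.\qquad∎$$

## S4. Proofs of Theorems 1–3

**Proof of Theorem 1.** The claim about false discoveries is part 1 of Proposition 1. By part 2, it remains to show that

$$\hat\delta\hat\eta\le C\min\{\bar\nu,N_{\kappa_1}^{-1/2}\}.$$

We always have $\hat\delta\hat\eta\le\bar\nu\le1$. This suffices when $L_{\kappa_1}$ is below the constant in Proposition 2, because $N_{\kappa_1}\le L_{\kappa_1}$.

Otherwise $nw^2\ge cL_{\kappa_1}/q$. By (C4) and part 3 of Proposition 1, $\max\{1,\|H\|_F^2\}\ge c\max\{1,qb\}$. The other inequality of part 3 then gives $\hat\delta\hat\eta\le CN_{\kappa_1}^{-1/2}$. The total failure probability is at most $4\varepsilon\le\beta$. ∎

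**Proof of Theorem 2.** Take $J=\max\{1,\lceil8qb\rceil\}\le9\max\{1,qb\}$. For small $c_1$, the stars occupy at most $q/2$ columns.

Every $\Psi$ used below has spectrum in $[2/3,5/2]$, and it has $J$ disjoint pairs of eigenvalues at distance $4/3$. Thus $\|\Psi^\circ\|_F^2\ge8J/9$ and $B_q-1\ge J/(8q)\ge b$. Take $\Theta$ from Proposition 4. With probability tending to one, both parameters in (4.1) satisfy (C1)–(C2), provided $\delta\le\bar\nu$. We bound $\rho^*$ from below by each term of $r_{\kappa_2}$ in turn.

*The noise term.* Assume $\bar\nu>0$, and let $\delta=c_2\min\{\bar\nu,N_{\kappa_2}^{-1/2}\}$ with $c_2\le1/2$. Propositions 3 and 4 give $\mathrm{TV}(P_0,P_1)\le Cc_2$.

Under $\mathcal H_1$, we have $\Gamma=f(\Gamma_0)$ with $f(y)=y/(1+\delta y)$. For two leaves $i\ne j$ of one star, the spectral decomposition gives

$$\gamma_{ij}=\frac1k\Big\{\frac{f(1/2)+f(3/2)}2-f(1)\Big\}=-\frac{\delta}{4k(1+\delta y)^3}$$

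for some $y\in[1/2,3/2]$. Since the diagonal entries of $\Gamma$ are at most $3/2$, it follows that $|\rho_{ij}|\ge\delta/(33k)$.

Suppose that a procedure attains $\delta/(33k)$. It selects all $J\binom k2$ such pairs with $P_1$-probability at least $1-\beta-o(1)$. Under $\mathcal H_0$ these pairs are not edges, and there are only $Jk$ true edges. Selecting all of them makes the false discovery proportion at least $(k-1)/(k+1)$. Therefore

$$\alpha\ge\frac{k-1}{k+1}(1-\beta-Cc_2)-o(1).$$

For small $c_2$ this contradicts the choice of $k$.

*The sampling term.* Take $\nu=0$, and fix $\Sigma=I+\Theta/2$ at a realization with $\|\Theta\|_F^2\ge4pa$. Put $\rho^2=\log q/(8np)$. For a pair $e=\{i,j\}$ outside the stars, let $P_e$ be the law of the data when

$$\Psi=\Gamma_0^{-1}+\rho(e_ie_j'+e_je_i').$$

Then $\rho_{ij}=\rho$. Let $P_*$ be the law when $\Psi=\Gamma_0^{-1}$. Whitening the rows shows that

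$$1+\chi^2(P_e\|P_*)=(1-\rho^2)^{-np}\le q^{1/4}.$$

Let $\mathcal A_e=\{e\in\hat E,\ |\hat E|\le q^{3/2}\}$. There are at least $q^2/9$ pairs, so $P_*(\mathcal A_e)\le9q^{-1/2}$ for some $e$. By Cauchy–Schwarz, $P_e(\mathcal A_e)\le3q^{-1/8}$.

A procedure attaining $\rho$ must then have $P_e(|\hat E|>q^{3/2})\ge1-\beta-o(1)$. There are at most $q$ true edges, so its FDR is at least $1-\beta-o(1)>\alpha$, a contradiction.

Both arguments take $\mu=0$ and use the power requirement only at $\nu=0$. ∎

**Proof of Theorem 3.** If $\deg(\Sigma)\le1$, then $\deg(\Omega)\le1$. So Theorem 2 with $d=1$ and $b=0$ applies to the present class. The inequality $N_{\kappa_2}\le npa$ gives the lower bound in the second case. In the first case, if $c<1/(r\kappa_2)$,

$$N_{\kappa_2}\le(c\log p)^2p^{c\kappa_2-1/r}\le1,$$

so the noise term equals $\bar\nu$.

The upper bound in the first case follows from Proposition 1 and $\hat\delta\hat\eta\le\bar\nu$. In the second case, part 2 of Proposition 2 gives $nw^2\ge c\,npa$. Part 3 of Proposition 1 then gives $\hat\delta\hat\eta\le C\min\{\bar\nu,(npa)^{-1/2}\}$. ∎
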